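\documentclass[conference,10pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\wt}{\mathrm{W}}
\newcommand{\CW}{C_{\mathrm{W}}}
\newcommand{\Rs}{\mathcal{R}}

\begin{document}

\title{A Short Proof of Achievable Rates for Two-Way Wire-Tap Channels,
with Adaptive Encoding in the Gaussian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the secrecy rate regions stated by Tekin and
Yener for the \emph{Gaussian two-way wire-tap channel} (GTW-WT) and the
\emph{binary additive two-way wire-tap channel} (BATW-WT) are achievable,
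with strong secrecy. Our binary encoders are non-adaptive, like theirs.
Our Gaussian encoders use past received signals. This is unavoidable: for
non-adaptive encoders the Gaussian statement is false in general. The
Gaussian users run ordinary channel codes and hash the pair of strings
exchanged in each block into one-time pads for the next. The proof needs
no multiple-access resolvability, no splitting of messages into
differently protected parts, and no Fourier--Motzkin elimination.
\end{abstract}

\section{Introduction}

Shannon showed in \cite{shannon49} that a uniform secret key, added to a
message of the same length, hides it completely. Wyner, \cite{wyner},
showed that noise at the wire-tapper can take the place of the key, and
reference \cite{leung} treated Gaussian noise.

In \cite{TY07}, Tekin and Yener added an eavesdropper to Shannon's two-way
channel, \cite{shannon61}; see also \cite{TY08}. Their main result, stated
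for a Gaussian and a binary model, is that user $k$ may send secretly at
any rate up to its link capacity $C_k$, provided that the sum rate is at
most $C_1+C_2-\CW$. Here $\CW$ is the sum capacity of the eavesdropper's
channel. Their encoders ignore the received signals. He and Yener,
\cite{HY}, bounded what such encoders can achieve. A bound of this kind
shows that the Gaussian statement of \cite{TY07} can hold in general only
if the encoders are allowed to adapt (Section~\ref{sec:adapt}).

With adaptation, regions of this form were obtained by El Gamal, Koyluoglu,
Youssef and El Gamal, \cite{EKYE}, and under strong secrecy by Pierrot and
Bloch, \cite{PB}, and Chen and Hayashi, \cite{CH24}. These are the
simplest earlier proofs known to us, and they share one plan. A wire-tap
code is first built against the eavesdropper's multiple-access channel,
under three conditions on the randomization rates. Each user's index is
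then split into a secret part, a key for the other user, an encrypted part
and an open part. Finally, the leakage is followed over many rounds and
the eight component rates are eliminated. In recent work on one-sided
secrecy, Hayashi and Chen, \cite{HC26}, also account for wrongly decoded
keys, by coupling the actual system to an ideal one.

In this paper, we prove both regions of \cite{TY07} in full, with adaptive
encoders for the GTW-WT and non-adaptive encoders for the BATW-WT. For the
GTW-WT, the users exchange uniform strings by ordinary channel codes. Both
then know about $n(C_1+C_2)$ bits, of which the eavesdropper has learned at
most about $n\CW$. A single hash of the \emph{pair} of strings extracts the
difference as a key. It does not matter whose bits leaked, so only the sum
condition arises. The key pads the next messages, and the padded messages,
being uniform, supply the next strings. For the BATW-WT, the same hashing
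inequality applies with the sum of the codewords as the hash.

The regions and their strong secrecy are known, and so are our tools.
Hashing is privacy amplification, \cite{ILL,BBCM}, and our proof of the
hashing inequality follows Hayashi's concavity argument, \cite{Hay11}.
Distilling a key in one block for use in the next appears for one-way
channels in \cite{AC,CE} and, closest to our scheme, in the
\emph{a posteriori} binning of Amariucai and Wei, \cite{AW}. The recursion
also resembles the cipher feedback mode of a block cipher. The independence
of padded inputs and a backward chain rule are used in \cite{CH24}. Our
binary proof is a form of the resolvability approach to secrecy,
\cite{Hay06,PB}. What we add is the observation that hashing the two users'
strings jointly replaces both the multiple-access wire-tap code and the key
exchange built on it.

\section{System Model and Problem Statement}

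User $k\in\{1,2\}$ holds a message $W_k$, uniform on a set of size $M_k$,
and private randomness. The messages, the two sources of randomness and the
channel noises are independent, and the code is public. In $n$ channel uses,
user $k$ sends $\bX_k$ and receives $\bY_k$, while the eavesdropper receives
$\bZ$. Each user then estimates the other's message from all that it knows.
We write $\bW=(W_1,W_2)$, and $P_e$ for the probability that either estimate
is wrong. Logarithms are to base 2.

An encoder is \emph{non-adaptive} if $\bX_k$ is a function of $W_k$ and the
private randomness of user $k$. It is \emph{adaptive} if each symbol of
$\bX_k$ may also depend on the earlier symbols of $\bY_k$, as in
\cite{shannon61}.

\begin{definition}[Achievable secrecy rates]
A pair $(R_1,R_2)$ is \emph{achievable} if for every $\epsilon>0$ there are
codes of arbitrarily large length $n$ with
\begin{subequations}
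\begin{align}
\tfrac1n\log M_k &\ge R_k-\epsilon, \quad k=1,2,\\
P_e &\le \epsilon,\\
I(\bW;\bZ) &\le \epsilon H(\bW). \label{eq:weak}
\end{align}
\end{subequations}
It is \emph{strongly achievable} if \eqref{eq:weak} can be replaced by
$I(\bW;\bZ)\le\epsilon$.
\end{definition}

Condition \eqref{eq:weak} is the criterion of \cite{TY07}. The strong
condition implies it, since $H(\bW)$ is either zero or at least one.

\subsection{The Gaussian Two-Way Wire-Tap Channel}

In the standard form of \cite{TY07}, the GTW-WT is
\begin{subequations}
\begin{align}
\bY_1 &= \sqrt{\alpha_1}\,\bX_1+\bX_2+\bN_1,\\
\bY_2 &= \bX_1+\sqrt{\alpha_2}\,\bX_2+\bN_2,\\
\bZ &= \sqrt{h_1}\,\bX_1+\sqrt{h_2}\,\bX_2+\bN_\wt .
\end{align}
\end{subequations}
The noises have i.i.d.\ $\mathcal N(0,1)$ entries, and the inputs must
satisfy $\|\bX_k\|^2\le n\bar P_k$.

\subsection{The Binary Additive Two-Way Wire-Tap Channel}

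The BATW-WT is
\begin{subequations}
\begin{align}
\bY_1 &= \bX_1\oplus\bX_2\oplus\bE_2,\\
\bY_2 &= \bX_1\oplus\bX_2\oplus\bE_1,\\
\bZ &= \bX_1\oplus\bX_2\oplus\bE_\wt ,
\end{align}
\end{subequations}
where $\bE_1,\bE_2,\bE_\wt$ have i.i.d.\ Bernoulli entries with parameters
$\varepsilon_1,\varepsilon_2,\varepsilon_\wt<\frac12$. We label the first
two noises by the sender whose message they disturb. This is the labeling
that the rate bounds of \cite{TY07} require, although the model there
labels them by receiver.

In both models, a user who cancels its own signal is left with a
single-user channel from the other user.

\section{Achievable Rates}

Let $[\xi]^+=\max\{\xi,0\}$ and $g(\xi)=\frac12\log(1+\xi)$, and let
$h(\cdot)$ be the binary entropy function. For the GTW-WT with powers
$P_1,P_2$, put
\[
C_k=g(P_k),\qquad \CW=g(h_1P_1+h_2P_2).
\]
For the BATW-WT, put
\[
C_k=1-h(\varepsilon_k),\qquad \CW=1-h(\varepsilon_\wt).
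\]
In either case, consider the pairs $(R_1,R_2)$ with
\begin{equation}\label{eq:region}
\begin{gathered}
0\le R_k\le C_k,\quad k=1,2,\\
R_1+R_2\le[C_1+C_2-\CW]^+ .
\end{gathered}
\end{equation}
We call this set $\Rs^{\mathrm{GTW}}(P_1,P_2)$ and $\Rs^{\mathrm{BATW}}$,
respectively. The regions below are those of Theorems 1 and 2 of
\cite{TY07}.

\begin{theorem}\label{thm:G}
For the GTW-WT with adaptive encoders, every pair in the convex closure of
\[
\bigcup_{0\le P_1\le\bar P_1,\;0\le P_2\le\bar P_2}
\Rs^{\mathrm{GTW}}(P_1,P_2)
\]
is strongly achievable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

\begin{theorem}\label{thm:B}
For the BATW-WT, every pair in $\Rs^{\mathrm{BATW}}$ is strongly achievable
with non-adaptive encoders.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

\section{Necessity of Adaptation for GTW-WT}\label{sec:adapt}

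Theorem~\ref{thm:G} allows more encoders than \cite{TY07} does. The next
bound explains why, and plays no part in the achievability proofs. It is
essentially a case of \cite[Theorem 4]{HY}; we include a direct proof.

\begin{theorem}\label{thm:C}
For the GTW-WT with $h_1\ge1$, every pair achievable with non-adaptive
encoders satisfies $R_1\le g(h_2\bar P_2)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

Non-adaptive codes are known to achieve the smaller region in which
\eqref{eq:region} is supplemented by $R_k\le C_k-I(X_k;Z)$, evaluated for
independent Gaussian inputs, \cite[Corollary 1]{PB}.

\section{Numerical Example and Conclusions}

Let $\bar P_1=\bar P_2=3$, $h_1=1$ and $h_2=\frac13$. At full power,
$C_1=C_2=1$ and $\CW=\frac12\log5$, so the region contains
\[
(R_1,R_2)=\bigl(2-\tfrac12\log5,\,0\bigr)\approx(0.839,\,0).
\]
Theorem~\ref{thm:C} limits non-adaptive codes to $R_1\le g(1)=0.5$. Thus
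Theorem~\ref{thm:G} is false for non-adaptive encoders, even under the
criterion \eqref{eq:weak}.

The example also locates the gap in the argument of \cite{TY07}. That
argument takes randomization of total rate $\CW$ to be decodable by an
eavesdropper who knows $\bW$. At the point above, user 2 would have to
randomize at rate 1, while its link to the eavesdropper carries only $0.5$
even when $\bX_1$ is known.

In conclusion, the individual secrecy constraints come from asking each
user to protect its message by its own encoding. A key computed from both
users' strings is subject only to the sum constraint, and its bits can be
divided between the users at will.

\appendices

\section{Achievability Proofs}\label{app:ach}

\subsection{Preliminaries}

Besides Chernoff's bound and elementary properties of entropy, we use only
the single-user random coding theorem, \cite[Chs.~5 and 7]{Gal}, in the
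following form. Draw $2^{\lceil nr\rceil}$ independent codewords with
i.i.d.\ $\mathcal N(0,Q)$ entries for the unit-noise Gaussian channel,
where $r<g(Q)$, or with i.i.d.\ uniform entries for the binary symmetric
channel with parameter $\varepsilon$, where $r<1-h(\varepsilon)$. Then the
error probability of maximum-likelihood decoding, averaged over the
codebook and a uniform index, is exponentially small in $n$.

Secrecy comes from a form of the leftover hash lemma.

\begin{lemma}\label{lem:hash}
Let $V$ take finitely many values, with conditional law $p(v|z)$ given $Z$.
Let $F$ be a random map into $\{0,1\}^\ell$, independent of $(V,Z)$, with
$\Pr\{F(v)=F(v')\}\le2^{-\ell}$ whenever $v\ne v'$. Then, for every event
$A$,
\begin{multline*}
\ell-H(F(V)|Z,F)\\
\le(\ell+1)\Pr(A)+2^{\ell+1}\,\Ex\bigl[p(V|Z)\mathbf 1_{A^c}\bigr].
\end{multline*}
\end{lemma}
\begin{IEEEproof}
By definition,
\[
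H(F(V)|Z,F)=-\Ex\log\sum_v p(v|Z)\,\mathbf 1\{F(v)=F(V)\}.
\]
Given $(V,Z)$, the sum has mean at most $p(V|Z)+2^{-\ell}$. By Jensen's
inequality,
\[
\ell-H(F(V)|Z,F)\le\Ex\log\bigl(1+2^\ell p(V|Z)\bigr).
\]
On $A$, the logarithm is at most $\ell+1$. Off $A$, use $\log(1+t)\le2t$.
\end{IEEEproof}

For either channel, fix a pair satisfying \eqref{eq:region}. We may assume
it is not $(0,0)$, so that $R_1+R_2\le C_1+C_2-\CW$. Let
$0<4\delta<\max_kR_k$, and put
\[
m_k=\lceil n[C_k-\delta]^+\rceil,\qquad
\ell_k=\lfloor n[R_k-4\delta]^+\rfloor,
\]
$m=m_1+m_2$ and $\ell=\ell_1+\ell_2$. Then $\ell_k\le m_k$. Also
$m\ge n(C_1+C_2-2\delta)$ and $\ell\le n(R_1+R_2-4\delta)$, so
\begin{equation}\label{eq:gap}
m-\ell\ge n(\CW+2\delta).
\end{equation}
In a block of length $n$, user $k$ will send $m_k$ bits, of which $\ell_k$
carry its message. If $m_k=0$, there is nothing to decode.

\subsection{Proof of Theorem~\ref{thm:G}}

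\emph{1) Exchange uniform strings.}
Choose $\lambda\in(0,1)$ with $g(\lambda P_k)>C_k-\delta$ for $k=1,2$. Draw
independent codewords $\bx_k(u)$, $u\in\{0,1\}^{m_k}$, with i.i.d.\
$\mathcal N(0,\lambda P_k)$ entries. Let $U=(U_1,U_2)$ be uniform on
$\{0,1\}^m$. User $k$ sends $\bx_k(U_k)$, cancels its own signal and decodes
the other user's string.

Let $\varphi$ be the density of $\bN_\wt$, and let $q$ be the Gaussian
density of $\bZ$ averaged over the codebooks. Then
$\log(\varphi(\bN_\wt)/q(\bZ))$ is a sum of $n$ i.i.d.\ quadratic functions
of Gaussian variables, each with mean
$g(\lambda h_1P_1+\lambda h_2P_2)\le\CW$. By Chernoff's bound, the event
\[
A=\bigl\{\varphi(\bN_\wt)>2^{n(\CW+\delta)}q(\bZ)\bigr\}
\]
has exponentially small probability. So does a decoding error, and so does
the event that $\|\bx_k(U_k)\|^2>nP_k$ for some $k$. Let the users send zero
in place of any codeword of excessive power, which changes nothing outside
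this last event. We can now fix codebooks that meet the power constraints
and satisfy
\[
\Pr(A)+\Pr\{\text{decoding error}\}\le\eta,
\]
with $\eta$ exponentially small in $n$. The function $q$ stays as defined
above.

\emph{2) Hash the pair.}
Let $p_{\bZ}$ be the density of $\bZ$ for the fixed codebooks. Off $A$,
Bayes' rule and \eqref{eq:gap} give
\[
p(U|\bZ)=\frac{2^{-m}\varphi(\bN_\wt)}{p_{\bZ}(\bZ)}
\le2^{-\ell-n\delta}\frac{q(\bZ)}{p_{\bZ}(\bZ)},
\]
and the last ratio has mean $\int q=1$. Lemma~\ref{lem:hash}, applied to a
uniformly random map, therefore yields a fixed
$f\colon\{0,1\}^m\to\{0,1\}^\ell$ with
\[
H(f(U)|\bZ)\ge\ell-(\ell+1)\eta-2^{1-n\delta}.
\]
Write $f=(f_1,f_2)$, where $f_k$ has $\ell_k$ bits. User $k$ obtains its pad
$K_k$ by applying $f_k$ to its own version of $U$, made up of the string it
sent and the string it decoded. Then $K=(K_1,K_2)$ equals $f(U)$ with
probability at least $1-\eta$. For large $n$, Fano's inequality gives
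$H(f(U)|K)\le h(\eta)+\ell\eta$, and hence
\begin{equation}\label{eq:key}
H(K|\bZ)\ge H(f(U)|\bZ)-H(f(U)|K)\ge\ell-\gamma_n,
\end{equation}
where $\gamma_n=(2\ell+1)\eta+h(\eta)+2^{1-n\delta}\to0$.

\emph{3) Pad the next block.}
Run this exchange in blocks $b=0,\dots,B$, with the same codebooks and the
same $f$. The message of user $k$ consists of $\ell_k$-bit pieces
$W_k^1,\dots,W_k^B$; put $W^b=(W_1^b,W_2^b)$. In block 0, the strings are
private uniform bits. In block $b\ge1$, user $k$ takes
\begin{equation}\label{eq:chain}
U_k^b=\bigl(W_k^b\oplus K_k^{b-1},\;S_k^b\bigr),
\end{equation}
where $S_k^b$ consists of $m_k-\ell_k$ fresh private uniform bits.

The bits of $W^b,S_1^b,S_2^b$ are jointly uniform and independent of the
earlier blocks. Hence so is $U^b$, \emph{whether or not the earlier blocks
were decoded correctly}. The triples $(U^b,K^b,\bZ^b)$ are therefore
independent copies of $(U,K,\bZ)$. If every block is decoded correctly, each
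user can compute and remove the other's pads. Thus $P_e\le(B+1)\eta$.

For secrecy, let $\bZ^*=(\bZ^0,\dots,\bZ^B)$, and let $T^b$ list the triples
with index at least $b$. By \eqref{eq:chain}, $T^b$ determines
$W^{b+1},\dots,W^B$ and $W^b\oplus K^{b-1}$. So
\begin{align*}
H(\bW|\bZ^*)
&=\sum_{b=1}^B H(W^b|\bZ^*,W^{b+1},\dots,W^B)\\
&\ge\sum_{b=1}^B H(W^b|\bZ^*,T^b)\\
&=\sum_{b=1}^B H(K^{b-1}|\bZ^*,T^b)=B\,H(K|\bZ),
\end{align*}
where the last step uses the independence of the triples. Since
$H(\bW)=B\ell$, \eqref{eq:key} gives $I(\bW;\bZ^*)\le B\gamma_n$.

As $n\to\infty$, the error and the leakage vanish, and the rates tend to
$\frac{B}{B+1}[R_k-4\delta]^+$. These are arbitrarily close to $R_k$ for
small $\delta$ and large $B$. Time sharing between independent runs of such
codes preserves the power constraints and at most adds their errors and
leakages, which gives the convex hull. The set of strongly achievable pairs
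is closed by definition. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:B}}

Draw independent uniform codewords $\bx_k(w_k,s_k)\in\{0,1\}^n$, where $w_k$
has $\ell_k$ bits and $s_k$ has $m_k-\ell_k$ bits, and call the pair of
codebooks $\mathcal C$. User $k$ sends $\bx_k(W_k,S_k)$, with $S_k$ private
and uniform. The average of $P_e$ over $\mathcal C$ tends to zero.

Given $\bW=(w_1,w_2)$, we have $\bZ=F(V)$, where $V=(S_1,S_2,\bE_\wt)$ and
\[
F(s_1,s_2,\mathbf e)=\bx_1(w_1,s_1)\oplus\bx_2(w_2,s_2)\oplus\mathbf e .
\]
Two distinct arguments of $F$ collide with probability $2^{-n}$ if they
differ in $(s_1,s_2)$, and never otherwise. By Chernoff's bound, the event
$A=\{p(\bE_\wt)>2^{-n(h(\varepsilon_\wt)-\delta)}\}$ has exponentially small
probability. Off $A$, \eqref{eq:gap} gives
\[
p(V)=2^{\ell-m}p(\bE_\wt)\le2^{-n-n\delta}.
\]
Apply Lemma~\ref{lem:hash} with output length $n$ and no side information,
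and average over $(w_1,w_2)$:
\begin{align*}
I(\bW;\bZ|\mathcal C)&\le n-H(\bZ|\bW,\mathcal C)\\
&\le(n+1)\Pr(A)+2^{1-n\delta}\to0 .
\end{align*}
Hence some sequence of codebooks has $P_e+I(\bW;\bZ)\to0$. The rates tend to
$[R_k-4\delta]^+$, and $\delta$ is arbitrarily small. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:C}}\label{app:conv}

For a non-adaptive code, $(W_1,\bX_1)$ is independent of the noises and of
the message, randomness and input of user 2. So user 2 learns about $W_1$
only through $\bX_1+\bN_2$. Since $h_1\ge1$, this signal is a stochastically
degraded version of $\sqrt{h_1}\,\bX_1+\bN_\wt$. By Fano's inequality,
\begin{align*}
(1-\epsilon)\log M_1-1
&\le I(W_1;\bX_1+\bN_2)\\
&\le I(W_1;\bZ|\bX_2)\\
&\le I(W_1;\bZ)+I(\bX_2;\bZ|W_1).
\end{align*}
The last term is at most
\[
I(\bX_2;\bZ,\bX_1,W_1)=I(\bX_2;\sqrt{h_2}\,\bX_2+\bN_\wt)
\le n\,g(h_2\bar P_2).
\]
By \eqref{eq:weak}, $I(W_1;\bZ)\le\epsilon\log(M_1M_2)$. This is
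$O(\epsilon n)$, because the single-user converse gives
$(1-\epsilon)\log M_k\le1+n\,g(\bar P_k)$. Divide by $n$, and let
$n\to\infty$ and then $\epsilon\to0$. \hfill$\blacksquare$

\end{document}
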